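# Generic Light-Tailed Causal Models Have an Identifiable Order under Arbitrary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery aims to tell causes from effects without experiments. When hidden confounders are present, known guarantees for the whole causal order need linear or additive mechanisms, or auxiliary data. Is the order identifiable from one distribution when both the mechanisms and the confounders are nonparametric? We show that it generically is, provided that each variable has a light tail and keeps some noise of its own. Under these conditions, some values of an effect determine a fixed feature of its direct cause almost exactly, whereas no value of a non-descendant can. The result needs no additivity, smoothness or sparsity. It uses only bivariate marginals and survives selection bias with overlap. We prove that the tail conditions are sharp and that, for models with bounded conditional densities, nothing finer than the order is identifiable. When confounders do not move the tails, we recover all direct edges, including confounded ones. For bounded variables we give an estimator with sample complexity logarithmic in the number of variables, and show that its exponential dependence on accuracy is unavoidable.

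## 1 Introduction

Observational data alone do not determine causal direction. Every joint distribution can be generated in every order of the variables if the mechanisms are unrestricted (Hyvärinen & Pajunen, 1999; Peters et al., 2017). The usual remedy is to prescribe their form: linear (Shimizu et al., 2006), additive in the noise (Hoyer et al., 2009), post-nonlinear (Zhang & Hyvärinen, 2009), or location-scale (Immer et al., 2023).

Hidden confounders undermine this remedy, since marginalizing a hidden variable usually destroys the prescribed form. The hardest case is a *bow*, where a cause and its direct effect also share a hidden cause. Results that allow bows typically assume linearity or use extra data.

*Can one observational distribution reveal the causal order when we prescribe neither the form of the mechanisms nor the way in which hidden variables act?*

Our answer rests on an asymmetry that is easiest to see for bounded variables. To reach the top of its support, a variable needs the best possible values of its parents, and generically these values are unique. A variable that is not its ancestor remains free to move, because that variable's own noise plays no part in reaching the top. Confounders can change the shape of the support, but they change neither fact.

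**Contributions.** Throughout, "generic" means that we start from any admissible mechanisms, add one or two coefficients per edge, and exclude a null set of coefficients.

- **Identification of the order.** All ancestral relations of a generic light-tailed model are determined by its bivariate marginals (Theorem 5.2). The mechanisms need only be measurable. The confounder may have any dimension and may affect every variable.
- **Sharpness.** For models with bounded conditional densities, we determine exactly which graphs can explain the data (Theorem 5.3). Identification fails at the boundary of each tail condition (Proposition 5.4).
- **Direct edges and selection.** The whole graph, bows included, is identifiable when confounders do not move the tails (Theorem 6.2). Selection with overlap does not affect identification of the order (Proposition 6.3).
- **Finite samples.** For bounded variables, we give upper and lower bounds that match up to the constant in the exponent (Theorems 7.1 and 7.2).

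*Table 1: Summary of results. Our rows assume light tails, a noise floor and generic coefficients.*

| Result | Data | Mechanisms | Confounding | Identifies |
|---|---|---|---|---|
| Salehkaleybar et al. (2020) | One law | Linear, non-Gaussian | Linear | Order |
| Gnecco et al. (2021) | One law | Linear, heavy tails | Linear | Order |
| Wang & Drton (2023) | One law | Linear, non-Gaussian | No bows | Graph |
| Ashman et al. (2023) | One law | Additive noise | No bows | Graph |
| Xu et al. (2026) | Several domains | Linear | Allowed | Graph |
| Montagna & Locatello (2026) | Several environments | Nonlinear, invertible | None | Graph |
| **Theorem 5.2** | One law | Measurable | Arbitrary | Order |
| **Theorem 6.2** | One law | Measurable | Tails unmoved | Graph |

## 2 Related Work

Conditional independence methods tolerate confounders and arbitrary mechanisms, but return only an equivalence class (Spirtes et al., 2000). They cannot orient a pair of variables, and they have nothing to work with when one confounder affects everything.

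Methods that go further can be grouped by what they assume; Ni (2026) gives a survey. A first group uses linear non-Gaussian models (Hoyer et al., 2008; Salehkaleybar et al., 2020; Wang & Drton, 2023). A second uses additive noise, and either excludes bows or leaves confounded pairs unoriented (Maeda & Shimizu, 2021; Ashman et al., 2023). A third uses several environments (Xu et al., 2026; Montagna & Locatello, 2026) or heteroscedasticity in exogenous covariates (Zou et al., 2026). To our knowledge, no earlier result identifies the order from one distribution with nonparametric mechanisms and unrestricted confounding structure. Our assumptions do not contain all of theirs, since many of these results allow heavier tails.

The closest work in spirit uses extremes. Gnecco et al. (2021) recover the order of heavy-tailed linear models from a pairwise statistic, even with hidden confounders. In their setting, an extreme cause forces an extreme effect. In ours, an extreme effect determines its cause. Blöbaum et al. (2018) and Gao et al. (2020) compare *average* conditional variances in unconfounded models, whereas we ask whether the *infimum* of a conditional variance is zero.

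Two of our tools are classical. One is that a generic linear perturbation isolates a maximizer, whose discrete form is the isolation lemma (Mulmuley et al., 1987). The other comes from statistical mechanics: integrating over an external field bounds the variance of the observable coupled to it (see, e.g., Ghirlanda & Guerra, 1998).

## 3 Setup: Causal Discovery with Hidden Confounders

Let $G$ be a directed acyclic graph (DAG) on $\{1,\dots,d\}$, identified with its edge set. Write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{an}(j)$ for its strict ancestors. The *causal order* is the transitive closure $G^+$. The observed real variables follow

$$X_j=g_j(X_{\mathrm{pa}(j)},H,E_j),\qquad j=1,\dots,d. \tag{1}$$

The confounder $H$ and the private noises $E_1,\dots,E_d$ are independent and unobserved. They take values in standard Borel spaces, and each $g_j$ is Borel. Hidden mediators fit this form after substitution, with their noises placed in $H$.

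We measure spread through a fixed *probe* $\psi:\mathbb R\to\mathbb R^q$. It is either the **linear** probe $\psi(x)=x$ or the **periodic** probe $\psi(x)=(\cos x,\sin x)$. For a random vector, $\operatorname{Var}(Z)=\inf_c\mathbb E\|Z-c\|^2$.

**Assumption 3.1 (noise floor).** There is $\sigma>0$ such that $\operatorname{Var}\psi(g_j(x,h,E_j))\ge\sigma^2$ for all $j,x,h$.

Thus the parents and the confounder never determine a variable to arbitrary precision. For the linear probe, it suffices that the conditional densities are uniformly bounded. For the periodic probe, additive private noise with a density suffices. So does conditionally Gaussian noise with variance bounded below. Some such assumption is necessary, by the impossibility result recalled in §1.

**Definition 3.2.** A DAG $G'$ is *compatible* with a law $P$ if some model (1) on $G'$ has law $P$ and satisfies Assumption 3.1, with any $\sigma>0$. The order of the true graph $G$ is *identified* if $G^+\subseteq G'^+$ for every compatible $G'$.

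Adding edges preserves compatibility, so a unique smallest order is the most that one can ask for.

To define genericity, fix arbitrary base mechanisms $f_j$ and set

$$g_j(x,h,e)=f_j(x,h,e)+\sum_{i\in\mathrm{pa}(j)}\theta_{ij}^\top\psi(x_i),\qquad \theta\in\Theta. \tag{2}$$

Here $\Theta\subseteq\mathbb R^{q|G|}$ is open and may be arbitrarily small. Let $P_\theta$ be the law of $X$. Every model belongs to such a family, at $\theta=0$. Our guarantees hold for Lebesgue-almost every $\theta$ in every admissible family, in the spirit of prevalence (Hunt et al., 1992). Competing models need not be generic.

Shifting the argument of $\psi$ translates or rotates its value. Hence Assumption 3.1 holds for all $\theta$ once it holds for one.

## 4 Stepping Stone: Order Identification with Bounded Variables

We first define the property of the data that reveals the order.

**Definition 4.1.** For $i\ne j$, we say that $X_j$ *pins* $X_i$ if

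$$\operatorname{ess\,inf}\ \operatorname{Var}(\psi(X_i)\mid X_j)=0 .$$

The *pinning graph* $\Pi(P)$ has an arrow $i\to j$ exactly when $X_j$ pins $X_i$.

This graph depends only on the bivariate marginals of $P$. It never contains a false ancestor.

**Lemma 4.2.** *Under Assumption 3.1, if $i\notin\mathrm{an}(j)\cup\{j\}$, then $\operatorname{Var}(\psi(X_i)\mid X_j)\ge\sigma^2$ almost surely. Hence $\Pi(P)\subseteq G'^+$ for every DAG $G'$ compatible with $P$.*

It remains to show that true edges appear in $\Pi(P)$.

**Theorem 4.3.** *Use the linear probe. Fix an edge $i\to j$ and all coefficients other than $\theta_{ij}$. If $X_i$ and $X_j$ are bounded, then $X_j$ pins $X_i$ for all but countably many $\theta_{ij}$.*

The proofs are in Appendix A.1. For intuition, take the bow

$$X_1=H+E_1,\qquad X_2=X_1+H+E_2,$$

with all noises uniform on $[0,1]$. When $X_2$ is near its maximum, all three noises are near $1$, so $X_1$ is near $2$. When $X_1$ is near its maximum, $E_2$ is still uniform. Ahuja et al. (2023) use this behavior of linear forms on a box to identify latent factors with independent supports.

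For nonlinear mechanisms, the maximum need not be at a corner. However, its value is a convex function of $\theta_{ij}$, and every maximizing value of $X_i$ is a subgradient. The maximizing value is therefore unique wherever this function is differentiable.

## 5 Provable Order Identification with Light Tails

### 5.1 Generic effects pin their causes

An unbounded variable has no maximum. We replace maximization by exponential reweighting, which requires a tail condition.

**Assumption 5.1 (light tails).** For every $j$ and $\theta\in\Theta$, the following holds.

- *Periodic probe:* $\mathbb Ee^{sX_j}<\infty$ for all $s>0$, or for all $s<0$. The side may depend on $j$, but not on $\theta$.
- *Linear probe:* $\log\mathbb Ee^{s|X_j|}=o(s^2)$ as $s\to\infty$.

Both conditions cover bounded variables, and the first covers all sub-Gaussian variables. Suppose that $|f_j(x,h,e)|\le C\|x\|+N_j(h,e)$ and that each $N_j(H,E_j)$ satisfies the relevant condition for $s>0$. Then Assumption 5.1 holds for every $\theta$, because $|X_j|$ is at most a constant times $\sum_kN_k$.

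**Theorem 5.2.** *Suppose that the data follow (1) and (2) under Assumptions 3.1 and 5.1. For almost every $\theta\in\Theta$,*

$$G\subseteq\Pi(P_\theta)\subseteq G^+ .$$

*Consequently, the causal order is identified, and it equals the transitive closure of $\Pi(P_\theta)$.*

The proof is in Appendix A.2. The idea is to reweight the data by $e^{sX_j}$. In the exponent, $\theta_{ij}$ multiplies $\psi(X_i)$, and it affects nothing upstream of $j$. The derivative of the reweighted mean of $\psi(X_i)$ in $\theta_{ij}$ is therefore $s$ times its reweighted covariance. A bounded mean can move only a bounded distance, so the variance is $O(1/s)$ on average over $\theta_{ij}$. The form of the confounding never enters the argument.

### 5.2 The limits of identification

Could a better method recover the edges as well as the order? In this generality it cannot. Let $T(x)=x$ for the linear probe and $T(x)=x\bmod2\pi$ for the periodic probe.

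**Theorem 5.3.** *Suppose that $T(g_j(x,h,E_j))$ has a density bounded by $M$ for all $j,x,h$. Then every DAG $G'$ with $G^+\subseteq G'^+$ is compatible with the law of $X$. If the assumptions of Theorem 5.2 also hold, then for almost every $\theta$,*

$$G'\text{ is compatible with }P_\theta\iff G^+\subseteq G'^+ .$$

The proof builds a confounder under which each variable encodes the private noises of all its ancestors. A directed path can then do the work of a direct edge.

The tail conditions are sharp as well.

**Proposition 5.4.** *Let $E$ be independent of $X_1$. In each case below, both $1\to2$ and $2\to1$ are compatible with the law of $(X_1,X_2)$.*

1. *Either probe: $X_1$ is uniform on $[0,1]$ and $X_2=m(X_1)+E$. Here $m$ is any bounded Borel function, and $E$ has a log-concave density with $\mathbb Ee^{sE}=\infty$ for some $s>0$ and for some $s<0$.*
2. *Linear probe: $X_1$ and $E$ are standard Gaussian, and $X_2=\theta X_1+E$ for any $\theta$.*

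For log-concave additive noise, the periodic condition in Assumption 5.1 is thus the exact threshold. If it fails, no bounded perturbation of the mechanism restores identification. Both proofs are in Appendix A.3.

## 6 Extensions to Direct Edges & Selection Bias

By Theorem 5.3, recovering edges needs a further assumption. We restrict how confounders act on the tails, while still allowing a bow on every edge.

**Assumption 6.1.** For every $\theta\in\Theta$, the vector $X$ has a Lebesgue density. Let $\mu_j(\cdot\mid x,h)$ be the law of $g_j(x,h,E_j)$. For each $j$, one of the following holds.

- (a) The upper endpoint of $\mu_j(\cdot\mid x,h)$ is finite and does not depend on $h$.
- (b) There is $\Gamma<\infty$ with $\mu_j(\cdot\mid x,h)\le\Gamma\mu_j(\cdot\mid x,h')$ for all $x,h,h'$.

The constant $\Gamma$ may be arbitrarily large and is unknown to the learner. For $S\subseteq\mathrm{an}(j)$ and integers $s\ge1$, define

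$$K_s^S=\frac1s\log\mathbb E[e^{sX_j}\mid X_S].$$

Call $i\in\mathrm{an}(j)$ *redundant* for $j$ if $K_s^{\mathrm{an}(j)}-K_s^{\mathrm{an}(j)\setminus\{i\}}\to0$ in probability as $s\to\infty$.

**Theorem 6.2.** *Suppose that Assumptions 3.1, 5.1 (for upper tails) and 6.1 hold. For almost every $\theta$, the parents of each $j$ are exactly its non-redundant ancestors, so $G$ can be read from $P_\theta$. If moreover $g_j(x,h,e)=m_j(x)+n_j(h,e)$, then $P_\theta$ determines $m_j(X_{\mathrm{pa}(j)})$ almost surely, up to an additive constant.*

Under (a), the last statement is a frontier argument of the kind used in econometrics (Ben-Moshe & Genesove, 2025). Here the regressors and the direction are learned too.

Identification of the order also tolerates biased sampling.

**Proposition 6.3.** *Suppose that each draw from (1) is retained with an unknown probability $\pi(H,E)\ge\pi_0>0$. The retained data have the same pinning graph as the original data.*

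Since $X$ is a function of $(H,E)$, selection may depend on every observed and hidden variable. The proofs are in Appendix A.4.

## 7 Learning the Order from Samples: Practical Considerations

In this section we use the linear probe. Given $n$ independent samples and a parameter $s>0$, the estimator has two steps.

1. For each $i\ne j$, compute the sample variance $\hat V_{ij}$ of $X_i$ with weights proportional to $e^{sX_j}$ and summing to one.
2. Report $i\to j$ if $\hat V_{ij}<\sigma^2/2$.

This takes $O(nd^2)$ operations and fits no regression model.

**Theorem 7.1.** *Suppose that Assumption 3.1 holds and that the $\theta_{ij}$ are independent with densities at most $1/\rho$. Suppose that, for every $\theta$ in their support, each $X_j$ lies in an interval of length $R$. Fix $\gamma,\delta\in(0,1)$ and set $s=4R/(\gamma\rho\sigma^2)$. Let $\mu>0$ be a lower bound on $\mathbb Ee^{s(X_j-\operatorname{ess\,sup}X_j)}$ over all $j$ and all such $\theta$. If*

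$$n\ge\frac{7000R^4}{\sigma^4\mu}\log\frac{6d^2}{\delta},$$

*then the following hold.*

1. *For every $\theta$, with probability at least $1-\delta$, every reported arrow lies in $G^+$.*
2. *Over $\theta$ and the sample, each edge of $G$ is reported with probability at least $1-\gamma-\delta$.*
3. *Over $\theta$ and the sample, the reported arrows have transitive closure $G^+$ with probability at least $1-\gamma|G|-\delta$.*

One can always take $\mu=e^{-sR}$. The sample size then depends on the graph and the confounder only through $R$, $\sigma$ and $\log d$, although $R$ typically grows with the in-degree.

Suppose instead that $\mathbb P(X_j\ge\operatorname{ess\,sup}X_j-t)\ge ct^\alpha$ for $0<t\le1/s$. Then one can take $\mu=c/(es^\alpha)$. With $\gamma=\delta/d^2$ and fixed $\alpha$, polynomially many samples recover the whole order.

Without such a condition, the exponential dependence on $1/(\gamma\rho)$ is necessary, even with no confounding.

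**Theorem 7.2.** *Let $\gamma\le1/8$, $\rho\le1$, $\sigma^2=1/100$ and $R=5$. Consider any procedure that reports $1\to2$ with probability at most $1/4$ under every model on $2\to1$ with these constants. There is a family (2) on $1\to2$ with the same constants such that, for $\theta$ uniform on $[0,\rho]$, the procedure misses the edge with probability at least $\gamma$ whenever $n\le\frac18e^{1/(2\gamma\rho)}$.*

The proofs are in Appendix A.5.

## 8 Conclusions

Light tails and a noise floor generically identify the causal order, whatever the form of the mechanisms and the confounders. The information comes from the tails, so it can be expensive to obtain, and Theorem 7.2 shows that this cost is inherent. Our arguments use acyclicity, and our sample bounds cover bounded variables only. Feedback loops and rates for unbounded variables remain open.

---

# Appendices

## Contents

- A.1 proves Lemma 4.2 and Theorem 4.3.
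- A.2 proves Theorem 5.2.
- A.3 proves Theorem 5.3 and Proposition 5.4.
- A.4 proves Theorem 6.2 and Proposition 6.3.
- A.5 proves Theorems 7.1 and 7.2.

## A Proofs and Technical Details

**Preliminaries and notation.** Given an edge $i\to j$, a *slice* fixes every coefficient except $t=\theta_{ij}\in\mathbb R^q$. By acyclicity, $X_{\mathrm{an}(j)}$ does not depend on $t$. Along a slice, therefore,

$$X_j=F+t^\top Z,\qquad Z=\psi(X_i), \tag{3}$$

where the random pair $(F,Z)$ does not depend on $t$.

We use two elementary facts. First, if probability laws satisfy $Q\ge cP$, then $\operatorname{Var}_Q\ge c\operatorname{Var}_P$. Second, a real variable with density at most $M$ has variance at least $1/(12M^2)$.

### A.1 Bounded variables

**Proof of Lemma 4.2.** Let $\mathcal G$ be generated by $H$ and $(E_k)_{k\ne i}$. Both $X_j$ and $X_{\mathrm{pa}(i)}$ are $\mathcal G$-measurable, and $E_i$ is independent of $\mathcal G$. Assumption 3.1 gives, for every $c\in\mathbb Q^q$,

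$$\mathbb E\big[\|\psi(X_i)-c\|^2\mid\mathcal G\big]\ge\sigma^2\quad\text{a.s.}$$

Condition on $X_j$ and take the infimum over the countably many $c$. This proves the first claim. Applying it to a model on $G'$ proves the second. ∎

**Proof of Theorem 4.3.** In (3), the support $\mathcal K\subset\mathbb R^2$ of $(F,X_i)$ is compact. The function

$$b(t)=\max_{(u,x)\in\mathcal K}(u+tx)$$

is convex, so it is differentiable outside a countable set. If $(u,x)$ is a maximizer at $t$, then $b(t')\ge b(t)+(t'-t)x$ for all $t'$. At a point of differentiability, every maximizer therefore has $x=b'(t)$.

Fix such a $t$ and let $\mathcal K_\eta=\{(u,x)\in\mathcal K:u+tx>b(t)-\eta\}$. This set is nonempty and relatively open in the support, so it has positive probability. By compactness,

$$r_\eta:=\sup_{\mathcal K_\eta}|x-b'(t)|\to0\quad\text{as }\eta\downarrow0 .$$

On the event $\{X_j>b(t)-\eta\}$ we have $\operatorname{Var}(X_i\mid X_j)\le r_\eta^2$ almost surely. Hence $X_j$ pins $X_i$. ∎

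### A.2 Light tails

For a random pair $(F,Z)$, put $\Lambda_s(t)=\log\mathbb Ee^{s(F+t^\top Z)}$. Let $\mathbb E_{s,t}$ and $\operatorname{Var}_{s,t}$ refer to the law reweighted by $e^{s(F+t^\top Z)-\Lambda_s(t)}$.

**Lemma A.1.**

*(a) Let $s\ne0$ and suppose that $\Lambda_s$ is finite on $\mathbb R^q$. If the coordinate $Z_a$ lies in an interval of length $R$, then for any values of the other coordinates of $t$,*

$$\int_{\mathbb R}\operatorname{Var}_{s,t}(Z_a)\,dt_a\le R/|s| .$$

*(b) Let $q=1$, and suppose that $\log\mathbb Ee^{s|F|}$ and $\log\mathbb Ee^{s|Z|}$ are $o(s^2)$. Then for every $r>0$,*

$$\int_{-r}^r\operatorname{Var}_{s,t}(Z)\,dt\to0\quad\text{as }s\to\infty .$$

*Proof.* A Laplace transform that is finite everywhere can be differentiated under the expectation. This gives

$$\partial_a\Lambda_s=s\,\mathbb E_{s,t}Z_a,\qquad\partial_a^2\Lambda_s=s^2\operatorname{Var}_{s,t}(Z_a).$$

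Thus the integral of the variance over any interval is an increment of $\mathbb E_{s,t}Z_a/s$. This proves (a).

For (b), Jensen's inequality and Cauchy–Schwarz give, for $s>0$,

$$s\,\mathbb E(F+tZ)\le\Lambda_s(t)\le\tfrac12\log\mathbb Ee^{2s|F|}+\tfrac12\log\mathbb Ee^{2s|t||Z|}.$$

So $\Lambda_s$ is finite everywhere, and $\Lambda_s(t)=o(s^2)$ for each fixed $t$. By convexity,

$$\int_{-r}^r\operatorname{Var}_{s,t}(Z)\,dt=\frac{\Lambda_s'(r)-\Lambda_s'(-r)}{s^2}\le\frac{\Lambda_s(r+1)-\Lambda_s(r)+\Lambda_s(-r-1)-\Lambda_s(-r)}{s^2}.$$

The right side tends to zero. ∎

**Proof of Theorem 5.2.** Fix an edge $i\to j$. We treat the case where the upper tail of $X_j$ is light. In the other case, replace $s$ by $-s$.

Let $V(s,\theta)$ be the variance of $Z=\psi(X_i)$ under the weight $w=e^{sX_j}/\mathbb Ee^{sX_j}$. Since $w$ is a function of $X_j$, every $c$ satisfies $\mathbb E[w\|Z-c\|^2]\ge\mathbb E[w\operatorname{Var}(Z\mid X_j)]$. Hence

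$$V(s,\theta)\ge\operatorname{ess\,inf}\operatorname{Var}(Z\mid X_j). \tag{4}$$

It therefore suffices to show that

$$\mathcal N=\Big\{\theta\in\Theta:\inf_{s\in\mathbb N}V(s,\theta)>0\Big\}$$

is null. This set is Borel, because $X$ is a Borel function of $(\theta,H,E)$.

Take a slice that meets $\Theta$ at some $t_0$, and use (3). At $t_0$ we have $F=X_j-t_0^\top Z$.

- For the periodic probe, $Z$ is bounded. Assumption 5.1 at $t_0$ then makes $\Lambda_s$ finite on $\mathbb R^2$ for all $s>0$. Lemma A.1(a), applied to both coordinates, gives $\int_{[-r,r]^2}V\,dt\le8r/s$.
- For the linear probe, Cauchy–Schwarz shows that the condition $\log\mathbb Ee^{s|\cdot|}=o(s^2)$ is preserved by linear combinations. It therefore holds for $F$ and $Z$, and Lemma A.1(b) applies.

In both cases, for every $r$,

$$\int_{[-r,r]^q}\inf_{s\in\mathbb N}V\,dt\le\inf_{s\in\mathbb N}\int_{[-r,r]^q}V\,dt=0 .$$

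Every slice of $\mathcal N$ is null, so $\mathcal N$ is null by Fubini's theorem.

A union over the edges gives $G\subseteq\Pi(P_\theta)$ for almost every $\theta$. Lemma 4.2 gives $\Pi(P_\theta)\subseteq G'^+$ for every compatible $G'$, including $G$. Taking transitive closures completes the proof. ∎

### A.3 The limits of identification

**Proof of Theorem 5.3.** We construct a model on $G'$ whose private noises are fair bits.

*Step 1: separated pairs.* Choose a Borel map $Q_j(u,u'\mid x,h)$ with two properties:

- For independent uniform $u,u'$, it has the law of $g_j(x,h,E_j)$.
- $T(Q_j)$ is the $u$-quantile of $T(g_j(x,h,E_j))$.

For the linear probe, this is the conditional quantile function. For the periodic probe, $u'$ draws the multiple of $2\pi$ given the angle.

Let $\oplus$ denote addition modulo one, and restrict $u$ to $(0,1)\setminus\{1/2\}$. The quantiles at $u$ and $u\oplus\frac12$ enclose mass $\frac12$. On the circle, this is true of both arcs between them. Their distance is therefore at least $1/(2M)$. A chord is at least $2/\pi$ times its shorter arc, so for either probe

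$$\big\|\psi(Q_j(u,u'\mid x,h))-\psi(Q_j(u\oplus\tfrac12,u'\mid x,h))\big\|\ge\frac1{\pi M}. \tag{5}$$

*Step 2: the new confounder.* Let $A_j$ be the set of strict ancestors of $j$ in $G'$. By hypothesis, it contains the set $\mathrm{pa}(j)$ of parents in $G$. Let $H'$ consist of $H$ and independent uniform variables $U_{j,a},U'_{j,a}$, for all $j$ and $a\in\{0,1\}^{A_j}$. For $b\in\{0,1\}^d$, define recursively

$$\xi_j(b)=Q_j\big(U_{j,b_{A_j}}\oplus b_j/2,\ U'_{j,b_{A_j}}\ \big|\ \xi_{\mathrm{pa}(j)}(b),H\big).$$

If $k\in A_j$, then $A_k\cup\{k\}\subseteq A_j$. By induction, $\xi_{\mathrm{pa}(j)}(b)$ depends on $b$ only through $b_{A_j}$, and $\xi_j(b)$ only through $b_{A_j\cup\{j\}}$.

For each fixed $b$, the vector $\xi(b)$ has the law of $X$. So does $X'=\xi(B)$, where $B_1,\dots,B_d$ are independent fair bits, independent of $H'$.

*Step 3: decoding.* We claim that $b_{A_j\cup\{j\}}\mapsto\xi_j(b)$ is almost surely injective. If $b$ and $b'$ agree on $A_j$ and differ at $j$, then (5) separates their values. If they differ on $A_j$, they use different uniform variables at $j$. Given $H$ and the uniform variables of all other nodes, $\xi_j(b)$ and $\xi_j(b')$ are then independent and atomless, so they differ almost surely. This proves the claim.

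The set $A_j$ is the union of the sets $A_k\cup\{k\}$ over the parents $k$ of $j$ in $G'$. Hence $H'$ and the values of these parents almost surely determine $B_{A_j}$.

*Step 4: the new mechanisms.* Define $g'_j(x,h',e)$ for $e\in\{0,1\}$ as follows. Decode $b_{A_j}$ from $(x,h')$, using all zeros if there is no unique decoding. Return $\xi_j(b)$ with $b_j=e$.

These mechanisms generate $X'$ on $G'$, with confounder $H'$ and private noises $B_j$. By (5), they satisfy Assumption 3.1 with $\sigma=1/(2\pi M)$. The stated equivalence now follows from Theorem 5.2. ∎

**Proof of Proposition 5.4.** In both cases, the given model shows that $1\to2$ is compatible. For the reverse direction, draw $X_2$ from its marginal and generate $X_1$ by its conditional quantile function. Since $X_2$ has a density, $\operatorname{Var}\psi(X_2)>0$. It remains to bound $\operatorname{Var}(\psi(X_1)\mid X_2=y)$ below, uniformly in $y$.

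In case 1, write the density of $E$ as $e^{-U}$ with $U$ convex. If the support were bounded on one side, or the slope of $U$ were unbounded there, all exponential moments on that side would be finite. So $U$ is finite and $\lambda$-Lipschitz on $\mathbb R$ for some $\lambda$. The conditional density of $X_1$ is then at least $e^{-2\lambda\|m\|_\infty}$ on $[0,1]$. This gives

$$\operatorname{Var}(\psi(X_1)\mid X_2=y)\ge e^{-2\lambda\|m\|_\infty}\operatorname{Var}\psi(X_1)>0 .$$

In case 2, the conditional variance equals $1/(1+\theta^2)$ for every $y$. ∎

### A.4 Direct edges and selection bias

**Proof of Theorem 6.2.** By Theorem 5.2, the set $A=\mathrm{an}(j)$ is determined by $P_\theta$ for almost every $\theta$.

*Non-parents are redundant.* Let $\mathrm{pa}(j)\subseteq S\subseteq A$. The noise $E_j$ is independent of $(H,X_S)$. So the conditional law of $X_j$ given $X_S$ is a mixture over $h$ of the laws $\mu_j(\cdot\mid X_{\mathrm{pa}(j)},h)$.

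Under (a), the components share an upper endpoint $u_j(X_{\mathrm{pa}(j)})$, which is also the upper endpoint of the mixture. Hence $K_s^S\to u_j(X_{\mathrm{pa}(j)})$ almost surely. Under (b), for any fixed $h_0$,

$$\Big|K_s^S-\frac1s\log\int e^{sy}\mu_j(dy\mid X_{\mathrm{pa}(j)},h_0)\Big|\le\frac{\log\Gamma}{s}.$$

Neither comparison term depends on $S$. Thus every $i\in A\setminus\mathrm{pa}(j)$ is redundant.

*Parents are generically not redundant.* Fix $i\in\mathrm{pa}(j)$ and a slice. By (3),

$$K_s^A(t)-K_s^A(t')=(t-t')^\top\psi(X_i).$$

Suppose that $i$ is redundant at two points $t\ne t'$ of the slice in $\Theta$. Then the right side is a limit in probability of functions of $X_{A\setminus\{i\}}$, so it almost surely equals such a function. The map $x\mapsto(t-t')^\top\psi(x)$ has countable level sets. Hence $X_A$ is concentrated on a Lebesgue-null set, contradicting Assumption 6.1. Each slice therefore has at most one point where $i$ is redundant.

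To apply Fubini's theorem, give $\theta$ a positive density on $\Theta$ and condition on $(\theta,X_S)$. This yields versions of $K_s^S$ that are jointly Borel and are valid outside a Borel null set of $\theta$. There, redundancy is the Borel condition

$$\mathbb E\min\big(1,|K_s^A-K_s^{A\setminus\{i\}}|\big)\to0 .$$

So the set of $\theta$ at which some parent is redundant is null.

*Additive mechanisms.* The two comparisons above give constants $c_s$ with $K_s^A-c_s\to m_j(X_{\mathrm{pa}(j)})$ almost surely. For an independent copy $\tilde X$, the difference $K_s^A(X)-K_s^A(\tilde X)$ therefore converges to $m_j(X_{\mathrm{pa}(j)})-m_j(\tilde X_{\mathrm{pa}(j)})$. This determines $m_j$ up to a constant. ∎

**Proof of Proposition 6.3.** The retained and original laws of $X_j$ have the same null sets. Given $X_j$, the retained conditional law of $X$ has density

$$\mathbb E[\pi\mid X]\big/\mathbb E[\pi\mid X_j]\in[\pi_0,1/\pi_0]$$

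with respect to the original one. The conditional variances are thus within a factor $1/\pi_0$ of each other, and their essential infima vanish together. ∎

### A.5 Finite samples

**Proof of Theorem 7.1.** Let $V_{ij}$ be the variance of $X_i$ under the population weight proportional to $e^{sX_j}$.

*Estimation.* Fix $\theta$ and $i\ne j$. Put $w=e^{s(X_j-\operatorname{ess\,sup}X_j)}\in(0,1]$, and let $Y\in[0,1]$ be a translate of $X_i/R$. For $k=0,1,2$, let $a_k=\mathbb E[wY^k]$, with sample mean $\hat a_k$.

Each $wY^k$ lies in $[0,1]$ and has variance at most $a_0$, and $a_0\ge\mu$. With $\eta=\sigma^2/(48R^2)\le1/2$, Bernstein's inequality gives

$$\mathbb P(|\hat a_k-a_k|>\eta a_0)\le2e^{-n\eta^2\mu/3}\le\frac{\delta}{3d^2}.$$

With probability at least $1-\delta$, none of these events occurs for any $i,j,k$. In that case,

$$|\hat a_k/\hat a_0-a_k/a_0|\le\frac{2\eta}{1-\eta}\le4\eta .$$

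Both ratios lie in $[0,1]$, so $|\hat V_{ij}-V_{ij}|\le12\eta R^2=\sigma^2/4$.

*Non-ancestors.* Lemma 4.2 and the argument for (4) give $V_{ij}\ge\sigma^2$. So on the estimation event, no arrow outside $G^+$ is reported.

*Edges.* Apply Lemma A.1(a) along each slice. The density bound gives $\mathbb E_\theta V_{ij}\le R/(\rho s)=\gamma\sigma^2/4$. By Markov's inequality, $V_{ij}<\sigma^2/4$ with probability at least $1-\gamma$. The edge is then reported on the estimation event. A union bound over the edges gives the last claim. ∎

**Proof of Theorem 7.2.** Put $\tau=2\gamma\rho\le1/4$. Let $X_1$ be uniform on $[0,1]$ and let $X_2=\theta X_1+E$. The noise $E$ is independent of $X_1$, with density proportional to

$$\exp\big(-(|z|-1)_+/\tau\big),\qquad z\in[-2,2].$$

The normalizing constant is at least $2$, so the density is at most $1/2$ and $\operatorname{Var}E\ge1/3$. The family therefore has the required noise floor and ranges.

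Suppose that $\theta\le\tau$. The log-density of $E$ is $(1/\tau)$-Lipschitz on $[-2,2]$. For $|y|\le2-\tau$, the conditional density of $X_1$ given $X_2=y$ is therefore at most $e$. Its variance is at least $1/(12e^2)>1/100$.

Define a model on $2\to1$ as follows. Draw $X_2$ from its true marginal. If $|X_2|\le2-\tau$, draw $X_1$ from its true conditional law. Otherwise, draw $X_1$ uniformly from $[0,1]$. This model also has the required constants. Its total variation distance from $P_\theta$ is at most

$$\mathbb P(|E|>2-2\tau)\le\tau e^{2-1/\tau}\le2e^{-1/\tau}.$$

If $n\le e^{1/\tau}/8$, the laws of the two samples are within $1/4$ in total variation. The procedure thus reports $1\to2$ with probability at most $1/2$ under $P_\theta$. Since $\mathbb P(\theta\le\tau)=2\gamma$, it misses the edge with probability at least $\gamma$. ∎
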